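\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{assert}{Assertion}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bV}{\bar{\mathcal{V}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{An Exact Data-Rate Theorem for Control with\\ Threshold-Quantized Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stabilizable linear plant of any order whose noisy scalar outputs reach the controller only through analog-to-digital converters. The converters store nothing and are read in turn. Their thresholds may depend on all earlier readings, and their numbers of levels follow a stationary finite-state Markov chain, which covers packet erasures. For i.i.d.\ noises with a finite moment of order above two and a disturbance of finite differential entropy, we give a necessary and sufficient condition for mean-square stabilization. It consists of finitely many inequalities, attached to the subspaces that the dynamics move periodically. Quantizers with non-contiguous cells cannot improve on it. For one detectable output and a fixed number $M$ of levels, it says that $M$ exceeds the product of the moduli of the unstable eigenvalues. Adjustable thresholds on the raw output therefore attain the classical data-rate limit. Under i.i.d.\ erasures, its high-resolution limit is the critical probability of intermittent Kalman filtering. Finally, for every $M\ge3$ we exhibit second-order Gaussian plants that can be stabilized with $M$ levels, but whose mean-square state grows exponentially under greedy Lloyd--Max quantization of the output.
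\end{abstract}

\section{Introduction}

A digital controller learns about its plant through finitely many bits per sample, and a basic question of networked control is how many bits it needs.

The \emph{data-rate theorem} gives the answer when the bottleneck is a communication link: the rate must exceed the sum of $\log_2|\lambda|$ over the unstable eigenvalues \cite{TM,NE}. Kostina et al.\ \cite{KPRS} determined the exact alphabet size at a fixed rate, and several sensors were treated in \cite{MS,JY}. Minero et al.\ \cite{MFDN,MCF} allowed a random rate budget. They found the exact condition for first-order plants, and separate necessary and sufficient conditions for vector plants.

The encoders in these works see the state, or reconstruct what they can observe of it from stored \emph{unquantized} measurements. This is impossible when the bottleneck is the analog-to-digital converter itself. Each sample is then compared with a few thresholds and discarded, and the plant dictates which linear function of the state is quantized.

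Less is known about this situation. Sufficient conditions for stabilization with direct output quantization appear in \cite{SL,SH,OI}, and filters for it in \cite{RGR,HB}. At infinite resolution with packet erasures it becomes intermittent Kalman filtering \cite{Sin}. There, Park and Sahai \cite{PS} found that the critical erasure probability depends on \emph{eigenvalue cycles}, that is, on eigenvalues whose ratios are roots of unity; see also \cite{MSRF}.

Our starting point is the work of Khina et al.\ \cite{Khina}. For a first-order plant with a time-varying budget, they choose the thresholds greedily, by applying the Lloyd--Max algorithm to the log-concave probability density function (PDF) of a Bayesian filter, and they argue that little is lost by doing so. They leave open the extension to partially observed plants with scalar outputs \cite[Sec.~VII-D]{Khina}. This raises two questions. Which plants can be stabilized by thresholding their outputs? And does the greedy rule stabilize all of them?

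In this work we answer both questions, for the model of Sec.~\ref{s:model}. That model has scalar outputs that are read in turn, finite-state Markov budgets, and i.i.d.\ noises under the usual moment and entropy assumptions.

In Sec.~\ref{s:cond} we state the exact condition and prove that it is necessary for all memoryless quantizers. It compares the growth of volume on each periodic subspace with the budgets of only those readings that see the subspace. At fixed rates it reduces to the classical condition. For instance, one comparator stabilizes a detectable single-output plant exactly when the product of the moduli of its unstable eigenvalues is below two. At high resolution the condition reduces to that of Park and Sahai. To our knowledge, no exact condition was available at finite resolution with random budgets beyond first-order plants.

Sufficiency, the main part of the paper, is proved in Sec.~\ref{s:ach}. The direction of a cut cannot be chosen, the volumes of all dimensions have to shrink together, and no cell can be reserved for overflow. We place the thresholds at the quantiles of a single mixture, which ranges over dimensions and over hypotheses on the size of the noise. The use of lower-dimensional volumes to measure progress comes from contextual search \cite{LPV,PLS}. The hypotheses are reweighted in the manner of \cite{HW}, and the estimate is selected in the manner of \cite{Lep}.

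In Sec.~\ref{s:greedy} we show that, with three or more levels, greedy Lloyd--Max quantization of the output fails on some second-order plants that satisfy the condition. We evaluate the condition for an oscillator in Sec.~\ref{s:num} and close with open problems in Sec.~\ref{s:disc}.

\section{Problem Setup}
\label{s:model}

Write $[i:j]=\{i,\ldots,j\}$, and let $|\cdot|$ and $\|\cdot\|$ be the Euclidean and operator norms. Logarithms are natural unless indicated. The plant has a vector state and $q$ scalar outputs:
\begin{align}
X_{t+1}&=AX_t+BU_t+W_t, & X_0&=0,\\
Y_{j,t}&=c_j^\top X_t+V_{j,t}, & j&\in[1:q].
\end{align}
At time $t$, output $j$ is quantized with a \emph{budget} of $M_j(S_t)$ levels. The following assumptions hold throughout.
\begin{itemize}
\item \textbf{Plant:} The pair $(A,B)$ is stabilizable.
\item \textbf{Noise:} $\{W_t\}$ and $\{V_t\}$ are i.i.d.\ sequences with finite moments of order $2+\epsilon$ for some $\epsilon>0$. The disturbance $W_t$ has a PDF with differential entropy $h(W_t)>-\infty$. The case $V_t\equiv0$ is allowed.
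\item \textbf{Budgets:} $\{S_t\}$ is a stationary Markov chain on a finite set, with transition matrix $P$, and every state has probability at least $\beta>0$. The $M_j(s)$ are positive integers, the largest of which is $\bar M$.
\item \textbf{Independence:} The sequences $\{W_t\}$, $\{V_t\}$ and $\{S_t\}$ are mutually independent.
\end{itemize}

\begin{remark}
Every log-concave disturbance PDF is admissible. The budgets include fixed rates, bounded i.i.d.\ rates, and periodic schedules with a uniformly random phase. A budget of one level is an erasure.
\end{remark}

The \emph{readings} $(j,t)$ are ordered by $t$, and by $j$ within each time step.

\begin{defn}[Policy]
Reading $(j,t)$ produces the index
\[
\ell_{j,t}=Q_{j,t}(Y_{j,t})\in[1:M_j(S_t)],
\]
where the measurable map $Q_{j,t}$ is selected as a function of $S_0,\ldots,S_t$ and of the indices of all earlier readings. The action $U_t$ is a function of $S_0,\ldots,S_t$ and of $\ell^t$, the indices up to and including time $t$. A policy is \emph{regular} if the cells of every $Q_{j,t}$ are intervals.
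\end{defn}

A regular policy thus only compares each sample with $M_j(S_t)-1$ thresholds. We call a policy \emph{stabilizing} if
\[
\sup_t\E\big[|X_t|^2+|U_t|^2\big]<\infty .
\]
Such a policy has a bounded average-stage linear quadratic cost for any fixed weights.

\section{The Stabilizability Condition}
\label{s:cond}

We state the condition in Sec.~\ref{ss:state}, prove its necessity in Sec.~\ref{ss:conv}, and specialize it in Sec.~\ref{ss:special}.

\subsection{Periodic Subspaces}
\label{ss:state}

Call an eigenvalue $\lambda$ of $A$ \emph{unstable} if $|\lambda|\ge1$. Let $\cU$ be the real spectral subspace of the unstable eigenvalues; $A$ is invertible on $\cU$.

\begin{defn}[Periodic subspace]
The \emph{period} $p$ is the least common multiple of the orders of those ratios of unstable eigenvalues that are roots of unity. A \emph{periodic subspace} is a nonzero real subspace $\cV\subseteq\cU$ with $A^p\cV=\cV$.
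\end{defn}

By this choice of $p$, no ratio of two distinct eigenvalues of $A^p|_{\cU}$ is a root of unity.

Reading $(j,t)$ \emph{sees} a subspace $\cV\subseteq\cU$ if $c_j^\top A^tv\ne0$ for some $v\in\cV$. Let $N_L(\cV)$ be the product of the budgets $M_j(S_t)$ over the readings with $0\le t<L$ that see $\cV$.

For periodic $\cV$ and $x>0$, let $D_t$ be the diagonal matrix whose entry $s$ is $\prod_jM_j(s)^{-x}$, the product being over those $j$ for which $(j,t)$ sees $\cV$. Let $\varrho_{\cV}(x)$ be the spectral radius of
\[
\mathsf P=D_0PD_1P\cdots D_{p-1}P .
\]
The Markov property gives $\E[N_{pm}(\cV)^{-x}\mid S_0=s]=(\mathsf P^m\mathbf 1)_s$. The largest row sum is a matrix norm, so
\begin{align}
\label{eq:rho}
\E\big[N_{pm}(\cV)^{-x}\big]\ge\beta\,\varrho_{\cV}(x)^m,
\qquad
\varrho_{\cV}(x)=\lim_{m\to\infty}\E\big[N_{pm}(\cV)^{-x}\big]^{1/m}.
\end{align}
Hence $\varrho_{\cV}(x)$ is positive, nonincreasing in $x$ and in $\cV$, and log-convex in $x$ by H\"older's inequality. Define
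\begin{align}
\Gamma(\cV)=\big|\det(A^p|_{\cV})\big|^{2/k}\,\varrho_{\cV}(2/k),\qquad k=\dim\cV .
\end{align}
There are finitely many dimensions, determinants and visibility patterns, so $\Gamma$ takes finitely many values. For i.i.d.\ $\{S_t\}$ it is simply
\[
\Gamma(\cV)=\E\bigg[\Big(\frac{|\det(A^p|_{\cV})|}{N_p(\cV)}\Big)^{2/k}\bigg].
\]

\begin{thm}
\label{thm:main}
Under the assumptions of Sec.~\ref{s:model}:
\begin{enumerate}
\item[(a)] If $\Gamma(\cV)<1$ for every periodic subspace $\cV$, then some regular policy is stabilizing.
\item[(b)] Otherwise, $\E|X_t|^2\to\infty$ under every policy, regular or not.
\end{enumerate}
\end{thm}

\subsection{Necessity}
\label{ss:conv}

We run the entropy-power argument of \cite{NE,MFDN} along a moving subspace.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(b)]
Let $\cV$ be periodic, of dimension $k$, with $\Gamma(\cV)\ge1$. Fix a time $T$, set $\cV_t=A^{t-T}\cV\subseteq\cU$, and condition on the sequence $\{S_t\}$.

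Split $W_t=W_t'+W_t''$, where $W'_t$ is the orthogonal projection onto $\cV_{t+1}$. Let $\cG$ consist of all $W''_t$ and $V_t$ with $t<T$. Define $X'_0=0$ and $X'_{t+1}=AX'_t+W'_t$. Then $X'_t\in\cV_t$, and $X_t-X'_t$ is a function of $(\cG,\ell^{t-1})$.

If $c_j\perp\cV_t$, then $\ell_{j,t}$ is a function of $\cG$ and of the earlier indices. The indices $\ell_t$ of time $t$ therefore satisfy
\begin{align}
\label{eq:info}
H(\ell_t\mid\cG,\ell^{t-1})\le\log m_t,\qquad m_t=\prod_{j:\,c_j\not\perp\cV_t}M_j(S_t).
\end{align}
Put $\chi_t=\exp\{\tfrac2kh(X'_t\mid\cG,\ell^{t-1})\}$, with the entropy taken on $\cV_t$, and $\chi_0=0$. Given $(\cG,\ell^t)$, the vector $W'_t$ is independent of $X'_t$ and has its conditional law given $W''_t$. The conditional entropy-power inequality and \eqref{eq:info} yield
\[
\chi_{t+1}\ge(d_t/m_t)^{2/k}\chi_t+\chi_W .
\]
Here $d_t$ is the factor by which $A$ multiplies volume on $\cV_t$, and $\chi_W$ is the least of the $p$ values of $\exp\{\frac2kh(W'_t\mid W''_t)\}$. It is positive, because $h(W_t)>-\infty$ and $W''_t$ has finite variance.

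Iterating gives
\[
\chi_T\ge\chi_W\sum_{s=1}^T\ \prod_{t=s}^{T-1}(d_t/m_t)^{2/k}.
\]
The projection of $X_T$ onto $\cV$ has entropy at least $\frac k2\log\chi_T$, and hence second moment at least $k\chi_T/(2\pi e)$. Keep only the terms $s=T-pi$ and average over $\{S_t\}$. By stationarity and \eqref{eq:rho},
\[
\E|X_T|^2\ge\frac{k\beta\chi_W}{2\pi e}\sum_{0\le i\le(T-1)/p}\Gamma(\cV)^i ,
\]
which tends to infinity with $T$.
\end{IEEEproof}

\subsection{Special Cases}
\label{ss:special}

At fixed rates, only the invariant subspaces matter. The condition then has the form found in \cite{MS} for noiseless plants and sensors with memory.

\begin{corol}[Fixed rates]
\label{cor:fixed}
Let the budgets $M_j$ be constant. A stabilizing regular policy exists if and only if
\begin{align}
\label{eq:fixed}
|\det(A|_{\cV})|<\prod_{j:\,c_j\not\perp\cV}M_j
\end{align}
for every nonzero $A$-invariant $\cV\subseteq\cU$. If $q=1$, $(c_1^\top,A)$ is detectable and $\cU\ne\{0\}$, this reads $M_1>\prod_{|\lambda|\ge1}|\lambda|$, with eigenvalues counted by multiplicity.
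\end{corol}

\begin{IEEEproof}
On the periodic subspaces define $F(\cV)=\log N_p(\cV)-\log|\det(A^p|_{\cV})|$, and set $F(\{0\})=0$. Then $\Gamma(\cV)<1$ means $F(\cV)>0$, which for invariant $\cV$ is \eqref{eq:fixed}.

We have $F(A\cV)=F(\cV)$ and
\[
F(\cV+\cV')+F(\cV\cap\cV')\le F(\cV)+F(\cV').
\]
Indeed, the determinant terms satisfy this with equality. A reading that sees $\cV+\cV'$ sees one of the two summands, and a reading that sees $\cV\cap\cV'$ sees both.

The minimizers of $F$ are thus closed under sums. So there is a unique largest minimizer, and it is $A$-invariant. If $F(\cV)\le0$ for some nonzero $\cV$, this minimizer is nonzero and violates \eqref{eq:fixed}.

Finally, a detectable output sees every nonzero invariant $\cV\subseteq\cU$, and the determinant is largest in modulus for $\cV=\cU$.
\end{IEEEproof}

\begin{corol}[No eigenvalue cycles]
Let $q=1$ and $p=1$, and let $(c_1^\top,A)$ be detectable. If some causal encoder with access to the whole state history stabilizes the plant with the given budgets, then so does a regular policy.
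\end{corol}

\begin{IEEEproof}
Every reading sees every periodic subspace, so \eqref{eq:info} holds for any encoder. The proof of Thm.~\ref{thm:main}(b) then applies to any causal encoder.
\end{IEEEproof}

\begin{corol}[Erasures]
Let $q=1$, and let the budgets be i.i.d., equal to $1$ with probability $\varepsilon\in(0,1)$ and to $M$ otherwise. Let $\nu(\cV)$ count the times $t\in[0:p-1]$ at which $\cV$ is seen. A stabilizing regular policy exists if and only if
\[
|\det(A^p|_{\cV})|^{2/k}\big(\varepsilon+(1-\varepsilon)M^{-2/k}\big)^{\nu(\cV)}<1,\qquad k=\dim\cV,
\]
for every periodic $\cV$. This holds for some finite $M$ if and only if
\begin{align}
\label{eq:PS}
|\zeta|^2\,\varepsilon^{\#\{t\in[0:p-1]:\ c_1^\top A^tv\ne0\}}<1
\end{align}
for every complex eigenvector $v$ of $A^p$ whose eigenvalue $\zeta$ has $|\zeta|\ge1$.
\end{corol}

\begin{IEEEproof}
The first claim is Thm.~\ref{thm:main}. Its finitely many inequalities hold for some $M$ exactly when $|\det(A^p|_{\cV})|^{2/k}\varepsilon^{\nu(\cV)}<1$ for all periodic $\cV$. Take an eigenvector $v$ of $A^p|_{\cV}$ with an eigenvalue of largest modulus. Replacing $\cV$ by the span of the real and imaginary parts of $v$ does not decrease the left side, and turns it into that of \eqref{eq:PS}.
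\end{IEEEproof}

Condition \eqref{eq:PS} is the threshold found in \cite{PS} for unquantized measurements.

\section{Stabilization with Regular Quantizers}
\label{s:ach}

In this section we prove Thm.~\ref{thm:main}(a), and we assume its hypothesis throughout. Secs.~\ref{ss:sub} and \ref{ss:box} supply two tools. We construct the quantizers in Sec.~\ref{ss:quant} and the controller in Sec.~\ref{ss:ctrl}.

We first remove the inputs and the stable modes. Let $\tilde X_t$ be the state obtained with $U_t\equiv0$. The controller knows $X_t-\tilde X_t$, so by shifting the thresholds it can quantize $c_j^\top\tilde X_t+V_{j,t}$. Let $Z_t$ be the spectral component of $\tilde X_t$ in $\cU$. The other component has bounded moments of order $2+\epsilon$, and we absorb it into the measurement noise.

If $\cU=\{0\}$, then $U_t\equiv0$ is stabilizing. Otherwise we identify $\cU$ with $\R^n$, restrict $A$ and $c_j^\top$ to it, and reuse the notation:
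\begin{align}
Z_{t+1}=AZ_t+W_t,\qquad Z_0=0,\qquad Y_{j,t}=c_j^\top Z_t+V_{j,t}.
\end{align}
From here on we use only that the noises have bounded moments of order $2+\epsilon$ and are independent of $\{S_t\}$.

\subsection{From Periodic to Arbitrary Subspaces}
\label{ss:sub}

The uncertainty about the state may be stretched along any subspace $\cV$, periodic or not. Let $J_L(\cV)$ be the factor by which $A^L$ multiplies volume on $\cV$. Put $g_{j,t}=(A^t)^\top c_j$. We say that $(j,t)$ \emph{$\delta$-sees} $\cV$ if the orthogonal projection of $g_{j,t}$ onto $\cV$ is longer than $\delta$. Let $N_{L,\delta}(\cV)$ be the product of the budgets of the readings with $0\le t<L$ that $\delta$-see $\cV$, so that $N_{L,0}=N_L$.

\begin{lemma}
\label{lem:block}
For every $\kappa>0$ there exist $L$ and $\delta>0$ such that, for every state $s$ and every subspace $\cV$ of any dimension $k\ge1$,
\begin{align}
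\label{eq:block}
\E\Big[\big(J_L(\cV)/N_{L,\delta}(\cV)\big)^{2/k}\,\Big|\,S_0=s\Big]\le\kappa .
\end{align}
\end{lemma}

The proof uses a uniform version of the Skolem--Mahler--Lech theorem.

\begin{assert}[Schmidt \cite{Sch}]
\label{as:schmidt}
For each $n$ there is a number $z(n)$ with the following property. Consider a complex linear recurrence sequence of order at most $n$ whose characteristic roots are nonzero, and such that no ratio of two distinct roots is a root of unity. Then the sequence either vanishes identically or has at most $z(n)$ zeros.
\end{assert}

\begin{IEEEproof}[Proof of Lem.~\ref{lem:block}]
Let $\bV=\sum_{i\ge0}A^{pi}\cV$, which is periodic. List the eigenvalues $\zeta_1,\zeta_2,\ldots$ of $A^p|_{\bV}$ by nonincreasing modulus, with the nonreal ones in adjacent conjugate pairs. Put
\[
\Lambda_i=|\zeta_1\cdots\zeta_i|\ge1,\qquad \gamma_i=\Lambda_i^2\,\varrho_{\bV}(2/i)^i .
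\]

\textit{Step 1: $\gamma_k<1$.} Suppose that cutting the list after position $i$ splits no pair. The real Schur form then gives a periodic $\cV'\subseteq\bV$ with eigenvalues $\zeta_1,\ldots,\zeta_i$. Since $\varrho_{\bV}\le\varrho_{\cV'}$, we get $\gamma_i\le\Gamma(\cV')^i<1$.

If the cut after position $k$ splits a pair, then the cuts after $k-1$ and $k+1$ do not, and $\Lambda_k^2=\Lambda_{k-1}\Lambda_{k+1}$ with $\Lambda_0=1$. For $k\ge2$, log-convexity and the identity
\[
\frac2k=\frac{k-1}{2k}\cdot\frac2{k-1}+\frac{k+1}{2k}\cdot\frac2{k+1}
\]
give $\gamma_k^2\le\gamma_{k-1}\gamma_{k+1}<1$. For $k=1$, the inequality $\varrho_{\bV}(2)\le\varrho_{\bV}(1)$ gives $\gamma_1^2\le\gamma_2<1$.

Only finitely many values of $\gamma_k$ occur. Hence $\gamma_k^{1/k}\le\gamma$ for some $\gamma<1$ that does not depend on $\cV$.

\textit{Step 2: $\delta=0$.} Let $L=pm$. Suppose that a reading $(j,t)$ with $t<p$ sees $\bV$. Then for some $v\in\cV$ the sequence $i\mapsto c_j^\top A^{t+pi}v$ is not identically zero. By Assert.~\ref{as:schmidt}, all but $z(n)$ of the readings $(j,t+pi)$ see $\cV$. Therefore
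\[
N_L(\cV)\ge\bar M^{-pq\,z(n)}N_L(\bV).
\]

By Schur triangularization, a $d\times d$ matrix $F$ of spectral radius $\rho>0$ satisfies
\[
\|F^m\|\le\sum_{i<d}\binom mi(2\|F\|)^i\rho^{m-i}.
\]
Apply this to the $k$th exterior power of $A^p|_{\bV}$, whose spectral radius is $\Lambda_k\ge1$ and whose norm is at most $\|A^p\|^k$. It shows that $J_L(\cV)\le\mathrm{poly}(m)\Lambda_k^m$. Applied to the finitely many matrices $\mathsf P$, it shows that
\[
\E[N_L(\bV)^{-2/k}\mid S_0=s]\le\mathrm{poly}(m)\,\varrho_{\bV}(2/k)^m .
\]
Neither polynomial depends on $\cV$. So for $\delta=0$ the left side of \eqref{eq:block} is at most $\mathrm{poly}(m)\gamma^m$. Fix $m$ such that this is at most $\kappa/2$.

\textit{Step 3: $\delta>0$.} Suppose that \eqref{eq:block} fails for a sequence $\delta_i\to0$ and subspaces $\cV^{(i)}$. Along a subsequence, $k$ and $s$ are constant and $\cV^{(i)}$ converges to some $\cV$. For large $i$, each of the finitely many readings with $t<L$ that see $\cV$ also $\delta_i$-sees $\cV^{(i)}$. Moreover, $J_L(\cV^{(i)})\to J_L(\cV)$. This contradicts Step 2.
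\end{IEEEproof}

\subsection{Uncertainty Boxes}
\label{ss:box}

We next define a measure of size that only depends, up to small errors, on those dimensions in which a set is nearly flat. Fix a parameter $G\ge1$.

\begin{defn}[Box, size and gaps]
A \emph{box} is a set $\cB=\{x_0+\sum_iz_ie_i:|z_i|\le\sigma_i\}$, where $e_1,\ldots,e_n$ are orthonormal and $\sigma_1\ge\cdots\ge\sigma_n>0$. Its \emph{size} is
\[
\Phi(\cB)=\Phi(\sigma)=\max_{k\in[1:n]}\Pi_k(\sigma)^{1/k},\qquad
\Pi_k(\sigma)=\prod_{i=1}^kG^{3(i-1)}\sigma_i .
\]
An index $k$ is a \emph{gap} if $k=n$ or $\sigma_k\ge G\sigma_{k+1}$. We write $\cV_k=\mathrm{span}(e_1,\ldots,e_k)$, $\pr_k$ for the orthogonal projection onto $x_0+\cV_k$, and $\mu_k$ for the uniform probability measure on $\pr_k\cB$.
\end{defn}

The diameter of $\cB$ is at most $2\sqrt n\,\Phi(\cB)$. If $k$ is not a gap, then
\begin{align}
\label{eq:nongap}
\Pi_k^2=\Pi_{k-1}\Pi_{k+1}\frac{\sigma_k}{G^3\sigma_{k+1}}\le\frac{\Phi(\cB)^{2k}}{G^2},
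\end{align}
where $\Pi_0=1$.

\begin{lemma}
\label{lem:box}
There is a constant $C_0$, depending only on $n$, with the following property. Let $\cB$ be a box and $r>0$. For each gap $k$, let $F_k\subseteq\pr_k\cB$ be compact and convex, and put
\[
K=\{x\in\cB:\ \pr_kx\in F_k\text{ for every gap }k\}.
\]
Then some box $\cB'$ with $\sigma'_n\ge Gr$ contains all points within distance $r$ of $A^LK$ and satisfies
\[
\Phi(\cB')\le C_0\,\Phi(\cB)\max\Big\{\max_{k\text{ gap}}\big(J_L(\cV_k)\mu_k(F_k)\big)^{1/k},\ \frac{\|A^L\|}{G^{1/n}}\Big\}+2G^{3n}r .
\]
\end{lemma}

\begin{IEEEproof}
If $K$ is empty, take any cube of half-side $Gr$. Otherwise fix $x^{(0)}\in K$. For $i=1,\ldots,n$, choose $x^{(i)}\in K$ so that, with $v_i=x^{(i)}-x^{(0)}$, the component of $A^Lv_i$ orthogonal to $A^Lv_1,\ldots,A^Lv_{i-1}$ is as long as possible. Let $\tau_i$ be its length and $e'_i$ its direction. Once $\tau_i=0$, complete the orthonormal basis arbitrarily.

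Then $\tau_1\ge\cdots\ge\tau_n$, and the $e'_i$-coordinate of every point of $A^L(K-x^{(0)})$ is at most $\tau_i$ in modulus. Moreover,
\[
\tau_1\cdots\tau_k=|A^Lv_1\wedge\cdots\wedge A^Lv_k| .
\]
Expand $v_1\wedge\cdots\wedge v_k=\sum_{|I|=k}\alpha_Ie_I$ in the basis of $\cB$. Each coefficient is a minor, so $|\alpha_I|\le k!\,2^k\prod_{i\in I}\sigma_i$. Below, $C$ depends only on $n$.

If $k$ is not a gap, this bound and \eqref{eq:nongap} give
\[
\Pi_k(\tau)\le C\|A^L\|^k\Pi_k(\sigma)\le C\|A^L\|^k\Phi(\cB)^k/G .
\]

If $k$ is a gap, then $\prod_{i\in I}\sigma_i\le\sigma_1\cdots\sigma_k/G$ for all $I\ne[1:k]$. The remaining coefficient has modulus $k!$ times the volume of the simplex with vertices $\pr_kx^{(0)},\ldots,\pr_kx^{(k)}$. This simplex lies in $F_k$, so $|\alpha_{[1:k]}|\le k!\,2^k\sigma_1\cdots\sigma_k\,\mu_k(F_k)$. Hence
\[
\Pi_k(\tau)\le C\big(J_L(\cV_k)\mu_k(F_k)+\|A^L\|^k/G\big)\Phi(\cB)^k .
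\]

Let $\cB'$ have center $A^Lx^{(0)}$, axes $e'_i$ and half-sides $\sigma'_i=\tau_i+Gr$. It contains the required points. If exactly $j$ of $\tau_1,\ldots,\tau_k$ exceed $Gr$, then $\Pi_k(\sigma')\le2^k\Pi_j(\tau)(G^{3n}r)^{k-j}$. Thus $\Phi(\cB')\le2\max\{\Phi(\tau),G^{3n}r\}$, and the two bounds on $\Pi_k(\tau)$ finish the proof.
\end{IEEEproof}

\subsection{Quantizer Design}
\label{ss:quant}

Since $C_0$ depends neither on $L$ nor on $G$, we may choose the parameters in the following order. Define $\kappa$ by
\begin{align}
\label{eq:kappa}
C_0(2n+4)\sqrt{(n+1)\kappa}=1/12 .
\end{align}
Take $L$ and $\delta$ from Lem.~\ref{lem:block}, and set $C_1=1+\sqrt n\max_{j,\,t<L}|g_{j,t}|$. Finally, take $G\ge1$ so large that
\begin{align}
\label{eq:G}
G\ge qL\,n^{3/2}\bar M^{qL}C_1/\delta
\qquad\text{and}\qquad
\|A^L\|^2G^{-2/n}\le\kappa .
\end{align}

Block $b\ge0$ consists of the times $bL+t$ with $t\in[0:L-1]$. Its noise level is
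\[
\omega_b=\max\Big\{|Z_{(b+1)L}-A^LZ_{bL}|,\ \max_{j,\,t<L}|Y_{j,bL+t}-g_{j,t}^\top Z_{bL}|\Big\}.
\]
It is a function of the noises alone, and $\sup_b\E[\omega_b^{2+\epsilon}]<\infty$.

\emph{Hypothesis $m$} asserts that $\omega_b\le2^{m-b}$ in every block $b$ so far. In block $b$ the controller follows all hypotheses $m\ge b$. For each of them it keeps a weight $u_b^m>0$ and a box $\cB_b^m$, whose shortest half-side is at least $G2^{m-b}$. Let $w_i=1/[2(i+1)(i+2)]$, so that $\sum_{i\ge0}w_i=1/2$.

\begin{algo}[Mixture-quantile thresholds]
\label{alg}
\

\textbf{\textit{Initialization}.} For $m\ge0$, let $\cB^m_0$ be a cube of half-side $G2^m$ centered at the origin, and let $u_0^m=w_m$.

\textbf{\textit{Start of block $b$}.} For each $m\ge b$ and each gap $k$ of $\cB_b^m$, let $\cV_{m,k}$, $\mu_{m,k}$ and $\sigma_{m,k}$ be the corresponding subspace, measure and half-side. Set $F_{m,k}=\pr_k\cB_b^m$ and $N_{m,k}=1$.

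\textbf{\textit{Reading of output $j$ at time $bL+t$}.} Let $M$ be its budget. Call $(m,k)$ \emph{active} if $(j,t)$ $\delta$-sees $\cV_{m,k}$.
\begin{enumerate}
\item Let $\bar\mu$ be the image under $x\mapsto g_{j,t}^\top x$ of the measure
\[
\sum_{(m,k)\text{ active}}u_b^m\,N_{m,k}\;\mu_{m,k}|_{F_{m,k}} .
\]
\item Split $\R$ into $M$ intervals of equal $\bar\mu$-mass, and learn the interval $I$ that contains the sample.
\item For each active $(m,k)$, multiply $N_{m,k}$ by $M$ and replace $F_{m,k}$ by
\[
\big\{x\in F_{m,k}:\ \mathrm{dist}(g_{j,t}^\top x,I)\le C_1\sigma_{m,k}/G\big\}.
\]
\end{enumerate}

\textbf{\textit{End of block $b$}.} Put $\psi_b^m=1+\sum_{k\text{ gap}}N_{m,k}\,\mu_{m,k}(F_{m,k})$. For each $m\ge b+1$:
\begin{enumerate}
\item Obtain $\cB^m_{b+1}$ from Lem.~\ref{lem:box}, applied to $\cB_b^m$, the sets $F_{m,k}$ and $r=2^{m-b}$.
\item Set
\begin{align}
\label{eq:weights}
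u_{b+1}^m=\frac{u_b^m\psi_b^m}{2n+4}+w_{m-b-1}.
\end{align}
\end{enumerate}
\end{algo}

\begin{lemma}
\label{lem:alg}
Alg.~\ref{alg} is well defined, and the following hold for every realization and every $b$.
\begin{enumerate}
\item[(a)] $\sum_{m\ge b}u_b^m\le1$.
\item[(b)] If $m\ge b$ and $\omega_{b'}\le2^{m-b'}$ for all $b'<b$, then $Z_{bL}\in\cB_b^m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Both claims hold for $b=0$. We assume them for $b$ and prove them for $b+1$.

(a) Let $(m,k)$ be active. One of the first $k$ axes $e_i$ of $\cB^m_b$ has $|g_{j,t}^\top e_i|>\delta/\sqrt n$. Under $\mu_{m,k}$, the variable $g_{j,t}^\top x$ therefore has a PDF bounded by $\sqrt n/(2\delta\sigma_{m,k})$. Also, $N_{m,k}\le\bar M^{qL}$ throughout the block. So $\bar\mu$ is finite and has no atoms, and the intervals exist. If $\bar\mu=0$, any intervals will do.

Now follow the quantity
\[
\Psi=\sum_{m,k}u_b^m\,N_{m,k}\,\mu_{m,k}(F_{m,k}),
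\]
which is at most $n$ at the start of the block. Before a reading, the active pairs contribute $\bar\mu(\R)$. Afterwards they contribute $M\bar\mu(I)=\bar\mu(\R)$, plus the contribution of the two margins around $I$. By the bound on the PDF, the margins have $\mu_{m,k}$-mass at most $\sqrt nC_1/(\delta G)$. By \eqref{eq:G}, each reading thus increases $\Psi$ by at most $1/(qL)$.

At the end of the block $\Psi\le n+1$, and so $\sum_mu_b^m\psi_b^m\le n+2$. Summing \eqref{eq:weights} proves (a).

(b) Let $Z_{bL}\in\cB_b^m$ and $\omega_b\le2^{m-b}$, and let $k$ be a gap. Then $\omega_b\le\sigma_{m,k}/G$ and $|Z_{bL}-\pr_kZ_{bL}|\le\sqrt n\,\sigma_{m,k}/G$. Hence
\[
|Y_{j,bL+t}-g_{j,t}^\top\pr_kZ_{bL}|\le C_1\sigma_{m,k}/G,
\]
and $\pr_kZ_{bL}$ is never removed from $F_{m,k}$. So $Z_{bL}$ lies in the set $K$ of Lem.~\ref{lem:box}, and $Z_{(b+1)L}$ is within distance $r$ of $A^LK$.
\end{IEEEproof}

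\subsection{Controller Design}
\label{ss:ctrl}

At the start of block $b$, the controller takes the smallest $\hat m\ge b$ for which $\bigcap_{m\ge\hat m}\cB_b^m$ is nonempty, and picks a point $\hat Z_{bL}$ of this intersection. Such an $\hat m$ exists by Lem.~\ref{lem:alg}(b). Within the block it uses $\hat Z_{bL+t}=A^t\hat Z_{bL}$. In the original coordinates it applies
\[
U_t=\mathsf K\hat X_t,\qquad \hat X_t=(X_t-\tilde X_t)+\hat Z_t ,
\]
where $A+B\mathsf K$ has spectral radius below one. All these choices are functions of the finitely many possible histories of indices and chain states, so they define a regular policy.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(a)]
With the values of $N_{m,k}$ at the end of block $b$, put
\[
\xi_b^m=\max\Big\{\max_{k\text{ gap}}\big(J_L(\cV_{m,k})/N_{m,k}\big)^{1/k},\ \|A^L\|G^{-1/n}\Big\}.
\]
Since $\mu_{m,k}(F_{m,k})\le\psi_b^m/N_{m,k}$ and $\psi_b^m\ge1$, Lem.~\ref{lem:box} gives
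\[
\Phi(\cB_{b+1}^m)\le C_0\,\psi_b^m\,\xi_b^m\,\Phi(\cB_b^m)+2G^{3n}2^{m-b}.
\]
The factor $\psi_b^m$ is large when the thresholds served hypothesis $m$ poorly. The weight gains the same factor in \eqref{eq:weights}, so it cancels in the ratio $R_b^m=\Phi(\cB_b^m)/u_b^m$. With $\phi(i)=2^i(i+1)(i+2)$ we obtain
\begin{align}
\label{eq:R}
R_{b+1}^m\le C_0(2n+4)\,\xi_b^m\,R_b^m+8G^{3n}\phi(m-b-1).
\end{align}

Fix the entire noise sequence, and let $\|\cdot\|_2$ be the $L^2$ norm over $\{S_t\}$. Both $R_b^m$ and the subspaces $\cV_{m,k}$ are then functions of $S_0,\ldots,S_{bL-1}$. Furthermore, $N_{m,k}$ is $N_{L,\delta}(\cV_{m,k})$ evaluated on the budgets of block $b$. The Markov property, Lem.~\ref{lem:block} and \eqref{eq:G} give
\[
\E\big[(\xi_b^m)^2\,\big|\,S_0,\ldots,S_{bL-1}\big]\le(n+1)\kappa .
\]
By \eqref{eq:kappa} and \eqref{eq:R},
\[
\|R_{b+1}^m\|_2\le\tfrac1{12}\|R_b^m\|_2+8G^{3n}\phi(m-b-1).
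\]
Now $R_0^m\le2G^{3n}\phi(m)$ and $\phi(i+1)\le6\phi(i)$. Induction on $b$, together with $u_b^m\le1$, yields
\begin{align}
\label{eq:size}
\|\Phi(\cB_b^m)\|_2\le\|R_b^m\|_2\le16G^{3n}\phi(m-b)\qquad\text{for all }m\ge b .
\end{align}

Let $m^*$ be the smallest $m\ge b$ such that $\omega_{b'}\le2^{m-b'}$ for all $b'<b$. By Lem.~\ref{lem:alg}(b), $Z_{bL}\in\cB_b^m$ for all $m\ge m^*$. Thus $\hat m\le m^*$, and both $Z_{bL}$ and $\hat Z_{bL}$ lie in $\cB_b^{m^*}$.

Since $m^*$ depends on the noises alone, we may use \eqref{eq:size} with $m=m^*$ and then average over the noises:
\[
\E|Z_{bL}-\hat Z_{bL}|^2\le4n\,(16G^{3n})^2\,\E\big[\phi(m^*-b)^2\big].
\]
The right side is bounded in $b$. Indeed, $\phi(i)^2$ is at most a constant times $2^{(2+\epsilon)i}$, and
\[
2^{m^*-b}\le1+2\sum_{b'<b}2^{b'-b}\omega_{b'}
\]
has bounded moments of order $2+\epsilon$ by Minkowski's inequality.

Blocks have a fixed length, so $Z_t-\hat Z_t$ is bounded in mean square over all $t$, and hence so is $X_t-\hat X_t$. Finally, the original plant obeys
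\[
X_{t+1}=(A+B\mathsf K)X_t-B\mathsf K(X_t-\hat X_t)+W_t .
\]
This is a stable system whose input is bounded in mean square. Therefore $X_t$ and $U_t$ are bounded in mean square.
\end{IEEEproof}

\section{Greedy Lloyd--Max Quantization}
\label{s:greedy}

In this section we examine the direct extension of the greedy algorithm of \cite{Khina} to a scalar output. At each time $t\ge1$, the \emph{greedy rule} uses the $M$-level quantizer of least mean squared error for the conditional PDF of the output given $\ell^{t-1}$. We test it on the oscillator
\begin{align}
\label{eq:osc}
A=a\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad B=I,\qquad q=1,\qquad c_1=c=\begin{pmatrix}1\\0\end{pmatrix}.
\end{align}

\begin{thm}
\label{thm:greedy}
Fix a constant budget $M\ge3$ and an angle $\theta$ such that neither $2\theta$ nor $3\theta$ is a multiple of $\pi$. Let $W_t$ be standard Gaussian and $V_t\equiv0$. There exists $\Delta\in(0,\log M)$ such that, whenever $Me^{-\Delta}<a^2<M$:
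\begin{enumerate}
\item[(a)] Some regular policy stabilizes \eqref{eq:osc}.
\item[(b)] Under the greedy rule, $\E|X_t|^2$ grows exponentially for every controller.
\end{enumerate}
\end{thm}

Part (a) follows from Cor.~\ref{cor:fixed}. For part (b), we show that the greedy cells cannot remain nearly equiprobable. We use the following known facts.

\begin{assert}
\label{as:lc}
\
\begin{enumerate}
\item[(i)] A sequence of log-concave laws with bounded second moments has a weakly convergent subsequence. The limit is log-concave, it has a PDF on the affine hull of its support, and the moments converge \cite{Bor}.
\item[(ii)] A log-concave PDF on $\R$ has a unique optimal $M$-level quantizer, the Lloyd--Max quantizer \cite{Kie}. Each threshold lies midway between the centroids of the adjacent cells. If the limit in (i) is not a point mass, the thresholds converge to those of the limit \cite{Pol}.
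\item[(iii)] Let $f_0,f_1,f$ be PDFs on $\R$ and $\lambda\in(0,1)$. Suppose that $f((1-\lambda)x+\lambda y)\ge f_0(x)^{1-\lambda}f_1(y)^\lambda$ for all $x,y$. Then, for some $z$, $f_0=f(\cdot+\lambda z)$ and $f_1=f(\cdot-(1-\lambda)z)$ almost everywhere \cite{Dub}.
\end{enumerate}
\end{assert}

\begin{lemma}
\label{lem:LM}
Let $M\ge3$.
\begin{enumerate}
\item[(a)] There is $p_0>0$, depending only on $M$, such that every Lloyd--Max cell of every log-concave PDF has probability at least $p_0$.
\item[(b)] If the $M$ Lloyd--Max cells of a log-concave PDF $f$ are equiprobable, then $f$ is uniform on an interval.
\item[(c)] Let $X$ have a log-concave PDF on $\R^2$, and let $y_0,y_1,y_2$ be pairwise linearly independent linear functions of $X$. Suppose that $y_0$ is uniform, and that $y_1$ is uniform given $\{y_0\in I_0\}$. Then $y_2$ is not uniform given $\{y_0\in I_0,\,y_1\in I_1\}$. Here $I_0,I_1$ are any intervals for which these events have positive probability.
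\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Normalize the mean and the variance. The least cell probability is positive and, by Assert.~\ref{as:lc}(i)--(ii), continuous on a compact set.

(b) Restrict the cells to the support of $f$, and let $y$ be a threshold. If $f\le f(y)$ on a cell adjacent to $y$, the centroid of that cell is at distance at least $1/(2Mf(y))$ from $y$. If $f\ge f(y)$ on the cell, the distance is at most this value. In both cases, equality forces $f=f(y)$ on the interior of the cell.

Take a cell that lies between two thresholds, and let $y$ be an endpoint at which $f$ is smaller. By log-concavity, $f\ge f(y)$ on this cell and $f\le f(y)$ on the other side of $y$. The two centroids are equidistant from $y$, so $f$ is constant on the cell.

As $M\ge3$, it follows that $f$ is constant on the nondegenerate interval between the extreme thresholds. By log-concavity this constant is the maximum of $f$. The same comparison at the extreme thresholds shows that $f$ takes this value on the outer cells too.

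(c) Since $y_0$ is uniform, the conditional PDFs of $y_1$ at any three interior values of $y_0$ satisfy the hypothesis of Assert.~\ref{as:lc}(iii). They are therefore translates of one another, with a mean that is affine in $y_0$. Thus $y_1=\alpha y_0+y'$ for some constant $\alpha$, where $y'$ is independent of $y_0$ and has a log-concave PDF.

A sum of two independent variables with bounded PDFs has a PDF that is continuous on $\R$, so it is not uniform. Applying this given $\{y_0\in I_0\}$ shows that $\alpha=0$. Hence $y_0$ and $y_1$ are independent, and they remain so given $\{y_0\in I_0,y_1\in I_1\}$. But $y_2$ is a combination of them with two nonzero coefficients, so it is not uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:greedy}(b)]
Let $1\le a^2\le M$. For $t\ge1$, let $f_t$ be the \emph{prior}, the PDF of $X_t$ given $\ell^{t-1}$, and let $\Sigma_t$ be its covariance. As in \cite{Khina}, $f_t$ is log-concave, because truncation to a slab, invertible affine maps and convolution with a Gaussian preserve log-concavity. So is its output marginal. The control actions only translate the priors and the thresholds, and we ignore them.

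Let $H_t$ be the entropy of the $M$ cell probabilities under $f_t$. Measure the elongation of the prior by the scale-invariant quantity
\[
\Theta_t=\log\big(\|f_t\|_\infty\tr\Sigma_t\big).
\]
Since $-\log\|f_t\|_\infty\le h(f_t)\le\log(\pi e\tr\Sigma_t)$, we have $\Theta_t\ge-\log(\pi e)=\Theta_1-1$.

If the observed cell has probability $p'\ge p_0$, then
\begin{align}
\label{eq:step}
\|f_{t+1}\|_\infty\le\frac{\|f_t\|_\infty}{a^2p'},\qquad
\tr\Sigma_{t+1}\le\frac{a^2}{p'}\tr\Sigma_t+2 .
\end{align}
As $\tr\Sigma_t\ge2$, this gives $\Theta_{t+1}\le\Theta_t+C_2$ with $C_2=\log(2/p_0^2)$.

\textit{Claim.} There is $\eta>0$, depending only on $M$ and $\theta$, such that on every path
\[
H_t,\ldots,H_{t+3}\ge\log M-\eta\quad\Longrightarrow\quad\Theta_{t+4}\le\Theta_t-\tfrac12\log M .
\]

Suppose not, and take a sequence of counterexamples with $\eta\to0$. All cell probabilities in the four steps then tend to $1/M$. In each counterexample, center the first prior and rescale space so that its covariance has unit trace. The disturbance then has covariance $s^2I$ with $s\le1$. Pass to a subsequence along which $a$, $s$, the four observed indices, and the priors and posteriors all converge.

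Whenever a limiting prior has a nondegenerate output marginal, that marginal is uniform, by Assert.~\ref{as:lc}(ii) and Lem.~\ref{lem:LM}(b). The limiting posterior is then obtained by restricting the output to one of $M$ equal subintervals.

The first prior is a convolution with the disturbance. If $s$ had a positive limit, its output PDFs would be uniformly Lipschitz, with variances bounded below. Their limit would be nondegenerate and not uniform. So $s\to0$.

If the first limiting prior has a PDF on $\R^2$, then $c^\top X$, $c^\top AX$ and $c^\top A^2X$ contradict Lem.~\ref{lem:LM}(c). So it has a PDF on a line $\R v$. By the assumption on $\theta$, we have $c^\top A^iv=0$ for at most one $i\in[0:3]$. At such a step, the limiting posterior is at most $M$ times the limiting prior as a measure. It therefore still has a PDF on the line, and its variance is at most $M$ times larger. At each of the other steps, conditioning divides the variance by $M^2$.

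In the limit, therefore, $\tr\Sigma_{t+4}/\tr\Sigma_t\le a^8M^{-5}$, while \eqref{eq:step} gives $\|f_{t+4}\|_\infty/\|f_t\|_\infty\le a^{-8}M^4$. Thus $\limsup(\Theta_{t+4}-\Theta_t)\le-\log M$. This contradiction proves the claim.

Divide the times $1,\ldots,4m$ into $m$ consecutive groups of four. Suppose that $m'$ of the groups contain a time with $H_t<\log M-\eta$. Then
\[
-1\le\Theta_{4m+1}-\Theta_1\le4C_2m'-\tfrac12(m-m')\log M .
\]
So $m'$ is at least a fixed positive fraction of $m$, up to an additive constant. Hence there is $\Delta\in(0,\log M)$, depending only on $M$ and $\theta$, such that
\[
\sum_{t=1}^TH_t\le T(\log M-\Delta)+O(1)
\]
uniformly over all paths.

Finally, $h(X_{t+1}\mid\ell^t)\ge h(X_t\mid\ell^{t-1})+\log a^2-\E H_t$. Summing over $t$ gives
\[
\log\big(\pi e\,\E|X_{T+1}|^2\big)\ge h(X_{T+1}\mid\ell^T)\ge T\big(\log a^2-\log M+\Delta\big)-O(1),
\]
and the coefficient of $T$ is positive when $a^2>Me^{-\Delta}$.
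\end{IEEEproof}

\section{Numerical Calculations}
\label{s:num}

We evaluate Thm.~\ref{thm:main} for the oscillator \eqref{eq:osc}, with $a\ge1$, $\theta$ not a multiple of $\pi$, and i.i.d.\ budgets $M_t$.

If $\theta/\pi$ is irrational, then $p=1$ and the plane is the only periodic subspace. The condition is
\begin{align}
\label{eq:plane}
a^2\,\E[M_t^{-1}]<1 .
\end{align}
If $\theta/\pi$ is rational, the period $p$ is its denominator in lowest terms, and every line is periodic. The line $c^\perp$ is missed once per period, and no line is missed more often. In addition to \eqref{eq:plane}, we then need
\begin{align}
\label{eq:line}
a^{2p}\,\big(\E[M_t^{-2}]\big)^{p-1}<1 .
\end{align}

Table~\ref{tab} lists the resulting limits for an $M$-level converter whose readings are erased with probability $0.2$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $M=2$ & $M=4$ & $M=16$ & $M\to\infty$\\ \hline\hline
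$\theta=\pi/2$ & 1.581 & 2.000 & 2.219 & 2.236\\ \hline
$\theta=\pi/3$ & 1.667 & 2.500 & 2.894 & 2.924\\ \hline
$\theta/\pi$ irrational & 1.667 & 2.500 & 4.000 & 5.000\\ \hline
\end{tabular}
\vspace{.5\baselineskip}
\caption{Supremum of the values of $a^2$ that can be stabilized.}
\label{tab}
\end{table}

For $\theta=\pi/3$, the area condition \eqref{eq:plane} binds at low resolution and the line condition \eqref{eq:line} binds at high resolution. At $M=16$, the limit $2.894$ is below both the limit $4$ set by the invariant subspace and the infinite-resolution limit $2.924$. Imposing the two classical conditions together therefore does not suffice.

\section{Discussion and Future Work}
\label{s:disc}

\subsection{Cost and Complexity}

Thm.~\ref{thm:main} decides when the optimal quadratic cost is finite; it does not determine that cost. Alg.~\ref{alg} is an existence construction: it follows countably many boxes, and its constants are very large. A practical threshold rule that reaches the same limit remains to be found.

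\subsection{The Greedy Rule}

Thm.~\ref{thm:greedy} concerns second-order plants and does not contradict the first-order results of \cite{Khina}. It shows that, beyond first order, the ratio of the cost of the greedy rule to the optimal cost can be infinite. Its proof gives no explicit value of $\Delta$. It also leaves the case $M=2$ open, since every symmetric log-concave PDF has two equiprobable Lloyd--Max cells.

\subsection{Simultaneous and Delayed Thresholds}

With several outputs, Thm.~\ref{thm:main}(a) relies on reading them in turn. Take a first-order plant with gain $a$ and two noiseless comparators on its state. Read in turn, they stabilize it for $|a|<4$. If both thresholds must be set in advance, there are only three outcomes, and $|a|<3$ is necessary. We do not know the exact condition for regular quantizers whose thresholds are set simultaneously or with delay.

\begin{thebibliography}{99}
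\bibitem{TM} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.
\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{KPRS} V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686.
\bibitem{MS} A.~S. Matveev and A.~V. Savkin, ``Multirate stabilization of linear multiple sensor systems via limited capacity communication channels,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~2, 2005.
\bibitem{JY} A.~P. Johnston and S.~Y\"uksel, ``Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints,'' arXiv:1209.4365.
\bibitem{MFDN} P.~Minero, M.~Franceschetti, S.~Dey, and G.~N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~2, 2009.
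\bibitem{MCF} P.~Minero, L.~Coviello, and M.~Franceschetti, ``Stabilization over Markov feedback channels: The general case,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, 2013.
\bibitem{SL} Y.~Sharon and D.~Liberzon, ``Input to state stabilizing controller for systems with coarse quantization,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~4, 2012.
\bibitem{SH} R.~T. Sukhavasi and B.~Hassibi, ``Error correcting codes for distributed control,'' arXiv:1112.4236.
\bibitem{OI} K.~Okano and H.~Ishii, ``Data rate limitations for stabilization of uncertain systems over lossy channels,'' arXiv:1201.1170.
\bibitem{RGR} A.~Ribeiro, G.~B. Giannakis, and S.~I. Roumeliotis, ``SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{HB} C.-C. Huang and R.~R. Bitmead, ``Quantized innovations Bayesian filtering,'' arXiv:1704.02641.
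\bibitem{Sin} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{PS} S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' in \emph{Proc. American Control Conf.}, 2011.
\bibitem{MSRF} D.~Marelli, T.~Sui, E.~R. Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' \emph{Automatica}, vol.~99, 2019.
\bibitem{Khina} A.~Khina, Y.~Nakahira, Y.~Su, H.~Y{\i}ld{\i}z, and B.~Hassibi, ``Algorithms for optimal control with fixed-rate feedback,'' arXiv:1809.04917, 2018.
\bibitem{LPV} I.~Lobel, R.~Paes~Leme, and A.~Vladu, ``Multidimensional binary search for contextual decision-making,'' \emph{Oper. Res.}, vol.~66, no.~5, 2018.
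\bibitem{PLS} R.~Paes~Leme and J.~Schneider, ``Contextual search via intrinsic volumes,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2018.
\bibitem{HW} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.
\bibitem{Lep} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, no.~3, 1990.
\bibitem{Sch} W.~M. Schmidt, ``The zero multiplicity of linear recurrence sequences,'' \emph{Acta Math.}, vol.~182, 1999.
\bibitem{Bor} C.~Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol.~12, 1974.
\bibitem{Kie} J.~C. Kieffer, ``Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~1, 1983.
\bibitem{Pol} D.~Pollard, ``Quantization and the method of $k$-means,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, 1982.
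\bibitem{Dub} S.~Dubuc, ``Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales,'' \emph{Ann. Inst. Fourier}, vol.~27, no.~1, 1977.
\end{thebibliography}

\end{document}
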